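# LANGEVIN NOISE CAN REDUCE LOVÁSZ DESCENT TO BLIND SEARCH IN ASSORTMENT OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Assortment optimization can be approached by running noisy gradient descent on a Lovász extension and rounding the iterates. We ask whether the noise helps. We study the projected method on the unit cube, with full subgradients, a constant step $\eta$, a constant Gaussian noise level $\sigma$, and $n$ products priced in $[0,1]$.

Without noise, and with $\eta\le1/n$, the method reaches an exact optimum from every start, in every nondegenerate Markov chain choice model with positive arrival and exit probabilities. With noise, it can fail on multinomial logit instances that have polynomially bounded data and no spurious local minimum. For every $\sigma\ge16\eta/n$, running $T$ iterations from a uniform start yields, with high probability, only an $O((\log T)/n)$ fraction of the optimal revenue. Blind search matches this order, so the bound is tight. Replacing subgradient coordinates by their signs restores a polynomial iteration bound when $\sigma\ge\eta$ and the temperature is low.

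## 1 INTRODUCTION

A seller choosing which products to display faces a discrete problem whose solution usually depends on the form of the choice model. *Deep Assortment Optimization* (Anonymous, n.d.; henceforth DAO) proposes one method for all models. It extends the revenue to the unit cube by the Lovász extension, trains a generator by gradient steps with injected Gaussian noise, and returns the best level set of the resulting point.

DAO's convergence result concerns stationarity, and its revenue guarantee takes the optimization error as given. It is therefore natural to ask whether noisy descent on this extension solves the easiest instances. Under the multinomial logit (MNL) model, for example, sorting by price already gives an optimal assortment (Talluri & van Ryzin, 2004).

We answer this question for descent performed directly on the cube, with full subgradients, constant parameters and prices in $[0,1]$. We do not analyze a general neural generator. We prove three results.

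First, the noiseless method with step $\eta\le1/n$ converges globally under Markov chain choice, which includes MNL. We assume positive arrival and exit probabilities and a positive margin. The expected number of iterations is polynomial in $n$, $1/\eta$ and the inverse margin (Theorem 5.1).

Second, noise destroys this guarantee. We give an MNL instance on which every step size and every noise level $\sigma\ge16\eta/n$ earn only an $O((\log T)/n)$ fraction of the optimum in $T$ iterations from a uniform start (Theorem 5.3). Rounding $T$ independent random points achieves the same order in every regular choice model. In this range of parameters, gradients improve the worst-case guarantee by at most a constant factor.

Third, normalization repairs the noisy method. With sign steps, $\sigma\ge\eta$, and temperature below $1/n$ by a logarithmic factor, it solves every Markov chain model with positive arrival and exit probabilities. The iteration bound is polynomial in $n$ and $1/\eta$ and does not depend on the model's parameters (Theorem 5.2).

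### 1.1 Literature Review

**Assortment optimization under Markov chain choice:** Blanchet et al. (2016) and Feldman & Topaloglu (2017) solve this problem in polynomial time, and we use their optimal-stopping formulation. Discrete local methods are also known to work, for MNL (Jagabathula, 2014) and for Markov chains (Gallego & Lu, 2021). Our identity for marginal revenue is closely related to the adjusted prices of Désir et al. (2020). Our subject is the behavior of the continuous method, and we do not claim a faster algorithm for these models.

**Descent on nonconvex extensions:** The closest guarantee is due to El Halabi & Jegelka (2020). They show that projected subgradient descent on the Lovász extension approximately minimizes functions that are close to submodular, even with noisy evaluations. El Halabi et al. (2023) reach local minima of general set functions. Neither result gives exact optimality for the revenue functions studied here. For policy parameterizations, Bhandari & Russo (2024) prove global optimality results that cover optimal stopping, and Li et al. (2023) prove exponential lower bounds for softmax gradients. Sign steps are a known idealization of Adam (Balles & Hennig, 2018), the optimizer used in DAO's experiments.

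**Limits of noisy local search:** On smooth objectives, Langevin dynamics reaches approximate local minima in polynomial time (Zhang et al., 2017). The Metropolis process can miss large cliques (Jerrum, 1992). Annealing can need exponential time for a maximum matching, although it finds nearly maximum ones quickly (Sasaki & Hajek, 1988). Our trap resembles the rank-dependent drift of the Atlas model (Banner et al., 2005), and our estimates use the duality for monotone chains of Siegmund (1976).

To our knowledge, these are the first exact convergence guarantees for Lovász descent under Markov chain choice, and the first tight bound on its worst-case revenue under Langevin noise.

## 2 PRELIMINARIES

### 2.1 Assortment Optimization

Let $V=\{1,\dots,n\}$, with prices $r_i\in[0,1]$. Offering $S\subseteq V$ earns
$$r(S)=\sum_{i\in S}r_i\,\mathbb P(i\mid S),\qquad \mathrm{OPT}=\max_{S\subseteq V}r(S).$$
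For $i\notin S$, write $r(i\mid S)=r(S\cup\{i\})-r(S)$. A model is *regular* if $\mathbb P(i\mid S)\ge\mathbb P(i\mid S')$ whenever $i\in S\subseteq S'$. Both models below are regular.

*Multinomial logit.* Given weights $v_i>0$ and $v(S)=\sum_{i\in S}v_i$, set $\mathbb P(i\mid S)=v_i/(1+v(S))$. Then
$$r(i\mid S)=\frac{v_i\,(r_i-r(S))}{1+v(S)+v_i}.\tag{1}$$

*Markov chain.* A customer starts at product $i$ with probability $\lambda_i$ and buys it if it is offered. Otherwise she moves to $j$ with probability $\rho_{ij}$, or exits with probability $\rho_{i0}=1-\sum_{j\in V}\rho_{ij}$. We always assume $\lambda_i>0$ and $\rho_{i0}>0$. MNL is the case $\lambda_j=\rho_{ij}=v_j/(1+v(V))$.

### 2.2 Lovász Extension

The extension of $-r$ (Lovász, 1983) is
$$\phi(x)=-\int_0^1 r(\{i:x_i\ge t\})\,dt,\qquad x\in[0,1]^n.$$
For an order $\pi$ of $V$, define
$$g^\pi_i=r\bigl(i\mid\{\text{predecessors of }i\text{ in }\pi\}\bigr).$$
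If $\pi$ lists the coordinates of $x$ from largest to smallest, then $-g^\pi$ is a Clarke subgradient of $\phi$ at $x$ (DAO, Section 3). *Rounding* returns the best prefix of $\pi$. The same $n$ revenue evaluations give both $g^\pi$ and the rounded set.

## 3 SIGNS AND SIZES OF THE SUBGRADIENT

Our positive results rest on the signs of $g^\pi$. In a Markov chain model, let $J^*$ be the unique solution of $J_i^*=\max\{r_i,(\rho J^*)_i\}$. The set
$$S^*=\{i:r_i\ge(\rho J^*)_i\}$$
is optimal. List the other products as $j_1,j_2,\dots$ in nonincreasing order of $J_j^*-r_j$. Define the *margin*
$$\gamma=\min_i|r_i-(\rho J^*)_i|\cdot\min_i\lambda_i\rho_{i0},$$
and call the model *nondegenerate* if $\gamma>0$.

**Lemma 3.1 (Sign pattern).** *In a Markov chain model:*

1. *If $i\in S^*$ and $i\notin S$, then $r(i\mid S)\ge\gamma$.*
2. *If $S^*\subseteq S\subseteq V\setminus\{j_1,\dots,j_k\}$, then $r(j_k\mid S)$ is strictly negative and at most $-\gamma$.*

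Our negative results rest on the sizes of these coordinates.

**Definition (The instance $I(N,s)$).** Let $N,s$ be integers with $50\le s\le N/8$, and put $n=2N$ and $L=N^2$. The MNL instance $I(N,s)$ has

- $N$ *premium* products, with price $1$ and weight $1/N$;
- $N$ *budget* products, with price $p=2s/N$ and weight $L$.

The *leader* of an order $\pi$ is its first budget product. Let $A(\pi)$ be the number of products before the leader.

**Lemma 3.2.** *In $I(N,s)$:*

1. *$\mathrm{OPT}=1/2$, and the only local minimizer of $\phi$ on the cube is the indicator of the premium products.*
2. *A premium product has $0<g_i^\pi\le1/N$. If it follows the leader, then $g_i^\pi\le1/(NL)$.*
3. *If $A(\pi)\le s$, the leader has $g_i^\pi\ge s/(2N)$, every budget product has $g_i^\pi\ge-1/L$, and every prefix of $\pi$ earns at most $(12s/n)\,\mathrm{OPT}$.*

## 4 THE ALGORITHM

Let $\Pi$ clip each coordinate to $[0,1]$, and set $\operatorname{sgn}(0)=1$.

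**Algorithm 1: Projected Lovász descent**

1. **Input:** a start $x(0)\in[0,1]^n$, a step $\eta>0$, a noise level $\sigma\ge0$, and a horizon $T\ge1$.
2. **For** $t=0,\dots,T$:
   - Sort $x(t)$ decreasingly to obtain $\pi_t$, breaking ties uniformly at random.
   - Set $h(t)=g^{\pi_t}$ (*plain steps*) or $h(t)=\operatorname{sgn}g^{\pi_t}$ (*sign steps*).
   - Set $x(t+1)=\Pi\bigl(x(t)+\eta h(t)+\sigma\xi(t)\bigr)$, with independent $\xi(t)\sim\mathcal N(0,I)$.
3. **Output:** the best prefix among $\pi_0,\dots,\pi_T$.

The *temperature* is $\tau=\sigma^2/(2\eta)$, matching DAO's noise scaling. As $\sigma\to\infty$, the orders $\pi_1,\dots,\pi_T$ become independent and uniform. We call this limit *blind search*.

## 5 PERFORMANCE GUARANTEES

Throughout, $c$ and $C$ are positive absolute constants, which we do not optimize.

### 5.1 Algorithmic Convergence

**Theorem 5.1 (No noise).** *In a nondegenerate Markov chain model, run plain steps with $\sigma=0$ and $\eta\le1/n$ from any start. After a random time of expectation at most*
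$$(n+1)\bigl(n+\lceil1/(\eta\gamma)\rceil\bigr),$$
*every iterate satisfies $\{i:x_i=1\}=S^*$, and so rounds to an optimal assortment.*

Clipping lets the slow products of $S^*$ catch up with faster, undesirable ones at height $1$. A random tie-break then places the worst remaining product last, and it never regains the top.

**Theorem 5.2 (Sign steps with noise).** *In any Markov chain model, run sign steps with $\sigma\ge\eta$ from any start. Let $\theta=\sigma^2/\eta^2$ and $\delta\in(0,1/2)$. Suppose that*
$$T\ge\frac{Cn^4\theta^3}{\eta}\log\frac{2n}{\delta}\qquad\text{and}\qquad\tau\log\frac{4nT}{\delta}\le\frac1{40n}.$$
*Then $S^*$ is a prefix of $\pi_T$ with probability at least $1-\delta$.*

The second condition implies $\theta\le1/\eta$, so the required horizon is polynomial in $n$ and $1/\eta$. No margin is needed.

### 5.2 Optimality Gap

Our main result shows that plain steps behave very differently under noise.

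**Theorem 5.3 (Plain steps with noise).** *On $I(N,s)$, run plain steps from a uniformly random point of the cube, with any $\eta>0$ and any $\sigma\ge16\eta/n$. The output $\hat S$ satisfies*
$$\Pr\Bigl[r(\hat S)>\frac{12s}{n}\,\mathrm{OPT}\Bigr]\le CTe^{-cs}.$$

The instance does not depend on $\eta$ or $\sigma$, so tuning them within this range cannot help. The hypothesis is equivalent to $\tau\ge128\eta/n^2$. It holds at every positive temperature once the step is small enough.

Informally, a coordinate pushed upward with force $F$ hovers at distance about $\tau/F$ from height $1$. The leader feels a much larger force than any premium product, so it stays ahead of almost all of them. This position keeps its marginal revenue positive. Lowering the temperature shrinks all these distances together, while raising it lets the other budget products crowd the top.

The rate in Theorem 5.3 cannot be improved.

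**Proposition 5.4 (Blind search).** *In a regular choice model, rounding $T\ge(en)^2$ independent uniform orders earns at least*
$$\min\Bigl\{\frac12,\frac{\log T}{16n}\Bigr\}\,\mathrm{OPT}$$
*with probability at least $1-e^{-\sqrt T}$.*

Taking $s$ to be a large constant multiple of $\log T$ in Theorem 5.3 gives the following.

**Corollary 5.5.** *Let $n$ be even and $(en)^2\le T\le e^{cn}$. Consider plain steps from a uniform start, with the best choice of $\eta$ and $\sigma\ge16\eta/n$ for each instance. The worst-case expected fraction of $\mathrm{OPT}$ earned on MNL instances is $\Theta((\log T)/n)$. Blind search attains this order.*

## 6 EXTENSION: SIGMOID OUTPUTS AND WEIGHT DECAY

DAO keeps its iterates in the cube with a sigmoid. This prevents the catching up used in Theorem 5.1, so descent can fail even without noise. Let $x_i=\psi(b_i)$ with $\psi(b)=1/(1+e^{-b})$, and update
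$$b_i\leftarrow(1-\alpha)b_i+\eta\,\psi'(b_i)\,g_i^\pi.\tag{2}$$

**Proposition 6.1.** *On $I(N,s)$, run (2) with $0\le\alpha\le1/2$ and $0<\eta\le1$, from i.i.d. continuously distributed initial values. With probability at least $1-2^{-s}$, no iterate ever rounds to more than $(12s/n)\,\mathrm{OPT}$.*

## 7 A WORKED COMPARISON

Take $I(N,s)$ with $n$ large and $s=\lfloor n/120\rfloor$, and use $\eta=n^{-2}$ and a uniform start. Under MNL, $(\rho J^*)_i=\mathrm{OPT}$ for every $i$, so $\gamma\ge1/(4N(2+N^3)^2)$. Table 1 follows from the results above; we report no simulations.

| Method | Noise | Outcome |
|---|---|---|
| Plain steps | $\sigma=0$ | Optimal after $O(n^{10})$ expected iterations |
| Plain steps | $\sigma=\eta$ | At most 10% of OPT for $e^{\Omega(n)}$ iterations |
| Sign steps | $\sigma=\eta$ | Optimal after $O(n^6\log n)$ iterations |
| Sigmoid update (2) | none | At most 10% of OPT forever |

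*Table 1: Four methods on one MNL instance. Each of the last three rows holds with probability at least $1-1/n$.*

Theorem 5.3 does not cover time-varying parameters, noise below $16\eta/n$, or DAO's one-coordinate gradient estimator. These cases remain open, as does the behavior of a full generator.

## REFERENCES

Anonymous. Deep assortment optimization. Manuscript under double-blind review, n.d.

L. Balles and P. Hennig. Dissecting Adam: The sign, magnitude and variance of stochastic gradients. In *ICML*, 2018.

A. Banner, R. Fernholz, and I. Karatzas. Atlas models of equity markets. *Annals of Applied Probability*, 15(4), 2005.

J. Bhandari and D. Russo. Global optimality guarantees for policy gradient methods. *Operations Research*, 72(5), 2024.

J. Blanchet, G. Gallego, and V. Goyal. A Markov chain approximation to choice modeling. *Operations Research*, 64(4), 2016.

A. Désir, V. Goyal, D. Segev, and C. Ye. Constrained assortment optimization under the Markov chain–based choice model. *Management Science*, 66(2), 2020.

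M. El Halabi and S. Jegelka. Optimal approximation for unconstrained non-submodular minimization. In *ICML*, 2020.

M. El Halabi, G. Orfanides, and T. Hoheisel. Difference of submodular minimization via DC programming. In *ICML*, 2023.

J. Feldman and H. Topaloglu. Revenue management under the Markov chain choice model. *Operations Research*, 65(5), 2017.

G. Gallego and W. Lu. An optimal greedy heuristic with minimal learning regret for the Markov chain choice model. SSRN working paper, 2021.

S. Jagabathula. Assortment optimization under general choice. SSRN 2512831, 2014.

M. Jerrum. Large cliques elude the Metropolis process. *Random Structures & Algorithms*, 3(4), 1992.

G. Li, Y. Wei, Y. Chi, and Y. Chen. Softmax policy gradient methods can take exponential time to converge. *Mathematical Programming*, 201, 2023.

L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer, 1983.

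G. Sasaki and B. Hajek. The time complexity of maximum matching by simulated annealing. *Journal of the ACM*, 35(2), 1988.

D. Siegmund. The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. *Annals of Probability*, 4(6), 1976.

K. Talluri and G. van Ryzin. Revenue management under a general discrete choice model of consumer behavior. *Management Science*, 50(1), 2004.

Y. Zhang, P. Liang, and M. Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. In *COLT*, 2017.

## A PROOFS

### A.1 Proofs for Section 3

#### A.1.1 Proof of Lemma 3.1

Let $J_i(S)$ be the expected revenue from a customer currently at $i$. It equals $r_i$ on $S$ and $(\rho J(S))_i$ elsewhere. The map defining $J^*$ is a monotone contraction, so $J(S)\le J^*$, with equality for $S=S^*$.

Adding $i$ affects only customers who reach $i$ before buying or exiting. Hence
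$$r(i\mid S)=\mathbb P(i\mid S\cup\{i\})\,(r_i-J_i(S)),\qquad \mathbb P(i\mid S\cup\{i\})\ge\lambda_i.$$
For $i\in S^*\setminus S$, we have $J_i(S)\le(\rho J^*)_i\le r_i$. This proves part 1.

For part 2, put $\omega_i=J_i^*-r_i$ and $j=j_k$, so $\omega_j>0$. On $S$, the vector $E=J^*-J(S)$ equals $\omega$ and is therefore at most $\omega_j$. Outside $S$ it satisfies $E_i=(\rho E)_i$, because $S\supseteq S^*$. Since the row sums of $\rho$ are below $1$, we get $E\le\omega_j$ everywhere, and then $E_j\le(1-\rho_{j0})\omega_j$. Thus
$$r_j-J_j(S)=E_j-\omega_j\le-\rho_{j0}\omega_j.$$
Since $\omega_j=|r_j-(\rho J^*)_j|$, the claim follows. □

#### A.1.2 Proof of Lemma 3.2

A set with $a$ premium and $b$ budget products earns
$$\frac{a/N+pLb}{1+a/N+Lb}.$$
This is at most $\min\{a/N,1/2\}$ if $b=0$, and at most $p+1/L<1/2$ if $b\ge1$. The set of all premium products earns $1/2$, so $\mathrm{OPT}=1/2$.

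Part 2 follows from (1). If $A(\pi)\le s$, then (1) bounds the leader's marginal below by $(p-s/N)L/(L+2)\ge s/(2N)$. Every later budget product has marginal at least $-1/L$. Every prefix earns at most $p+1/L\le3s/N$. This proves part 3.

Finally, raising a premium coordinate strictly decreases $\phi$. If all premium coordinates equal $1$, lowering a positive budget coordinate strictly decreases $\phi$, by (1) and the inequality $(1+pLb)/(2+Lb)>p$. This rules out every other local minimizer. □

### A.2 Preliminaries and Proofs for Section 5

Call $y_i=1-x_i$ the *depth* of product $i$, and $\eta h_i$ its *push*. After changing the sign of the noise,
$$y_i(t+1)=\Pi\bigl(y_i(t)-\eta h_i(t)+\sigma\xi_i(t)\bigr).$$
We use four standard facts, in which $\xi,\xi_1,\xi_2,\dots$ are independent standard normals.

- **(F1)** For $a,z>0$, we have $\Pr[\sup_k(\sigma\sum_{u\le k}\xi_u-ak/2)\ge z]\le e^{-az/\sigma^2}$. This is the maximal inequality for the exponential martingale.
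- **(F2)** For $a\ge0$, the law of $\xi-a$ given $\xi>a$ is stochastically dominated by that of $|\xi|$, since their density ratio is nonincreasing. Also, $\mathbb Ee^{a|\xi|}\le1+2a$ for $a\in[0,1]$, by convexity and $\mathbb Ee^{|\xi|}<3$.
- **(F3)** If $W_{t+1}\le(W_t+X_t)^+$, then by induction
$$W_t\le\max\Bigl\{W_0+\sum_{k=0}^{t-1}X_k,\ \max_{0<u\le t}\sum_{k=u}^{t-1}X_k\Bigr\}.$$
- **(F4)** A binomial variable with mean at most $m$ exceeds $2m$ with probability at most $e^{-m/3}$. One with mean at least $m$ falls below $m/2$ with probability at most $e^{-m/8}$.

#### A.2.1 Proof of Theorem 5.1

Let $t_0=\lceil1/(\eta\gamma)\rceil$. By Lemma 3.1, all coordinates in $S^*$ equal $1$ from time $t_0$ onward. We show successively that each $x_{j_k}$ enters $[0,(k-1)\eta]$ and stays there. Note that $(k-1)\eta<1$.

Suppose this has happened for $j_1,\dots,j_{k-1}$, and put $j=j_k$. There are three possibilities at each step.

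- If $x_j=1$, then with conditional probability at least $1/n$, product $j$ is last among those tied at $1$. Lemma 3.1 then makes it move down.
- If $(k-2)\eta<x_j<1$, its predecessors include $S^*$ and exclude $j_1,\dots,j_{k-1}$. It falls by at least $\eta\gamma$ or is clipped to $0$.
- If $x_j\le(k-2)\eta$, its next value is at most $(k-1)\eta$, because $|g_j^\pi|\le1$.

Thus $x_j$ enters $[0,(k-1)\eta]$ within $n+t_0$ expected steps and never leaves. Summing over $k$ proves the theorem. □

#### A.2.2 Proof of Theorem 5.2

Put $\ell=\sigma^2/\eta$, $w=\ell\log(4nT/\delta)$ and $t_0=\lceil2/\eta\rceil$. The hypotheses give $\eta\le\ell\le w\le1/(20n)$. Write $X_i(u,t)=\sigma\sum_{k=u}^{t-1}\xi_i(k)$. By (F1), the event
$$\mathcal E:\quad |X_i(u,t)|\le\eta(t-u)/2+w\quad\text{for all }i\text{ and }0\le u\le t\le T$$
has probability at least $1-\delta/2$. On $\mathcal E$, no step moves a coordinate by more than $3w$.

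Products in $S^*$ always receive push $\eta$. By (F3), whenever $t'\ge t+t_0$,
$$y_i(t')\le\max_{t\le u\le t'}\{X_i(u,t')-\eta(t'-u)/2\},\qquad i\in S^*.\tag{3}$$
On $\mathcal E$, they therefore have $x_i\ge1-w$ throughout $[t_0,T]$.

We handle $j_1,j_2,\dots$ in consecutive phases of fixed length, beginning at time $t_0$. In the phase for $j=j_k$, assume inductively that all earlier products remain at height at most $z=4(k-1)w$.

*Step 1: on $\mathcal E$, if $x_j\le1/2$ at some time $u$ in the phase, then $x_j\le z+4w$ throughout $[u+t_0,T]$.*

In the band $z<x_j<1-w$, Lemma 3.1 gives push $-\eta$. During a stay in this band from time $u'$, including the exit step,
$$x_j(t)\le\bigl(x_j(u')-\eta(t-u')/2+w\bigr)^+.$$
A stay from time $u$ therefore ends at the bottom of the band within $t_0$ steps. Every later stay starts at height at most $z+3w$ and never exceeds $z+4w<1-w$.

*Step 2: reaching height $1/2$.*

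Consider a window $[t,t+2t_0]$ in the phase. Put $t_1=t+t_0$, $a=\ell\log(4n\theta)$ and $m=\lceil(a+2\ell)/\eta\rceil$. Since $a\le w$, we have $m\le t_0$. Consider three independent events, determined by the noise in this window:

1. For all $i\in S^*$ and $0\le u\le t_0$, the right side of (3) at $t'=t_1+u$ is at most $a+\eta u/2$.
2. $X_j(t_1-m,t_1)\ge2\eta m$.
3. $X_j(t_1,t_1+u)\ge-\ell-\eta u/2$ for all $0\le u\le t_0$.

By (F1), applied to the reversed sums, the first event fails with probability at most
$$ne^{-a/\ell}\sum_{u\ge0}e^{-u/(2\theta)}\le\frac{1+2\theta}{4\theta}\le\frac34.$$
The third fails with probability at most $1/e$. Since $m/\theta\le\log(4n\theta)+3$, the second has probability
$$\Pr\bigl[\xi\ge2\sqrt{m/\theta}\bigr]\ge ce^{-3m/\theta}\ge c'(n\theta)^{-3}.$$

Suppose all three hold, yet $y_j<1/2$ throughout the window. Then $j$ precedes $j_1,\dots,j_{k-1}$, and its depth is never clipped at $1$. The second event gives $y_j(t_1)\ge\eta m\ge a+2\ell$. By induction on $u$, using the other two events, $j$ stays behind all of $S^*$, receives push $-\eta$, and satisfies
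$$y_j(t_1+u)\ge a+\ell+\eta u/2.$$
At $u=t_0$ this exceeds $1$, a contradiction.

*Conclusion.* Give each phase $\lceil C(n\theta)^3\log(2n/\delta)\rceil$ consecutive windows, followed by $t_0$ further steps. The windows use independent noise. With probability at least $1-\delta/2$, every phase contains a window in which all three events hold. The phases fit within the stated horizon. On the intersection with $\mathcal E$, all products outside $S^*$ end at height at most $4nw\le1/5$, while those in $S^*$ have height at least $1-w$. □

#### A.2.3 Proof of Theorem 5.3

Set
$$\beta=\eta/N,\qquad D=\frac{\sigma^2}{8\beta},\qquad q=\frac{s}{50N}.$$
The hypotheses give $\beta\le\sigma/8$, $D\ge\sigma$ and $q\ge1/N$. For $d>0$, define
$$b_d(y)=\beta/L+\beta\,\mathbf 1\{y\le d\}.$$

We first estimate the one-dimensional walk
$$Y_{t+1}=\Pi\bigl(Y_t-b(Y_t)+\sigma\xi_t\bigr).\tag{4}$$

**Lemma A.1.** *The following bounds hold for the walk (4).*

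*(a) Let $b=b_d$ with $\sigma\le d\le\min\{D,1\}$. If $\Pr[Y_0\le u]\le u+\kappa$ on $[0,1]$, then $\Pr[Y_t\le d]\le\kappa+21\max\{d,1/L\}$ for all $t$.*

*(b) If $b\equiv\beta$ and $Y_0$ is uniform, then $\Pr[Y_t\le u]\le u+\sigma+t\beta$ for all $u\ge0$.*

*(c) If $b\equiv-\beta/N$, $Y_0$ is uniform and $D\ge1/N$, then $\Pr[Y_t=0]\ge\min\{\sigma,1\}/200$ for $t\ge1$. If also $\sigma\le1$, then $\Pr[Y_t\le u]\ge u/8$ for all $t$ and all $u\in[0,1]$.*

*Proof.* Let $F_t$ be the distribution function of $Y_t$ on $\mathbb R$. Fix $u\in[0,1)$, and put $Z=u-\sigma\xi_t$ and $Z'=Z+b(Z)$. The event $Y_{t+1}\le u$ is the event $Y_t-b(Y_t)\le Z$. For constant $b$, this is $Y_t\le Z'$. For $b=b_d$, it implies $Y_t\le Z'$, as one checks separately for $Z\le d$ and $Z>d$. Thus
$$F_{t+1}(u)\le\mathbb EF_t(Z'),\quad\text{with equality for constant }b.\tag{5}$$

(a) Put $\varepsilon=\max\{d,1/L\}$ and $\nu=\varepsilon/d$, so $1\le\nu\le1/d$. Define the increasing function
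$$\Psi(u)=\kappa+14\varepsilon+2(1-e^{-\nu u})+5\varepsilon(1-e^{-u/d}).$$
We prove by induction that $F_t\le\Psi$ on $[0,\infty)$. This holds for $t=0$, and on $[1,\infty)$ for every $t$, because $2(1-e^{-u})\ge\min\{u,1\}$.

The event $Z'<0$ is the event that the Gaussian $Z+\beta+\beta/L$ is negative, and on it the two variables agree. That Gaussian has nonnegative mean. By (F2),
$$\mathbb E[\Psi(Z')\mid Z'<0]\ge\mathbb E\Psi(-\sigma|\xi|)\ge14\varepsilon-4\nu\sigma-10\varepsilon\sigma/d\ge0.$$
Since $F_t$ vanishes on the negative axis, (5) gives $F_{t+1}(u)\le\mathbb E\Psi(Z')$.

It remains to show that $\mathbb E\Psi(Z')\le\Psi(u)$. From $d\le D$ we have $\beta\le\sigma^2/(8d)$ and $\beta/L\le\nu\sigma^2/8$. Also, $e^{-\nu Z}\le e^{1-Z/d}$ when $Z\le d$, and $\mathbb Ee^{1-Z/d}\le5e^{-u/d}$. Therefore
$$\mathbb Ee^{-\nu Z'}\ge\mathbb Ee^{-\nu(Z+\beta/L)}-\nu\beta\,\mathbb E[e^{-\nu Z};Z\le d]\ge e^{-\nu u}-\frac{5\varepsilon\sigma^2}{8d^2}e^{-u/d}.$$
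Since $b_d\le2\beta$,
$$\mathbb Ee^{-Z'/d}\ge e^{-u/d+\sigma^2/(2d^2)-2\beta/d}\ge e^{-u/d}\Bigl(1+\frac{\sigma^2}{4d^2}\Bigr).$$
Multiplying these inequalities by $2$ and $5\varepsilon$ and adding them cancels the error terms. This completes the induction. Finally, $\Psi(d)\le\kappa+21\varepsilon$.

(b) Use $\Psi_t(u)=u+\sigma+t\beta$ in the same argument. We have $\mathbb E\Psi_t(-\sigma|\xi|)\ge0$ and $\mathbb E\Psi_t(Z')=\Psi_{t+1}(u)$.

(c) Here $\beta/N\le\min\{\sigma,\sigma^2\}/8$. If $\sigma>1$, the event $\xi_t\le-2$ sends the walk to $0$ from anywhere, and its probability exceeds $1/200$.

If $\sigma\le1$, let $\Psi(u)=(e^u-1)/8$. We prove by induction that $F_t\ge\Psi$ on $(-\infty,1)$. This holds for $t=0$, and on the negative axis for every $t$. The Gaussian $Z'$ has mean below $1$, so (F2) gives
$$\mathbb E[\Psi(Z')\mid Z'\ge1]\le(3e-1)/8<1.$$
Hence (5) yields
$$F_{t+1}(u)\ge\mathbb E\Psi(Z')=\bigl(e^{u-\beta/N+\sigma^2/2}-1\bigr)/8\ge\Psi(u)\ge u/8.$$
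Applying (5) once more, $F_{t+1}(0)\ge\Pr[\xi\le-1]\,F_t(\sigma/2)\ge\sigma/200$. □

We now prove the theorem. Let $\zeta$ be the first time with $A(\pi_t)>s$. By Lemma 3.2, it suffices to show that $\Pr[\zeta\le T]\le CTe^{-cs}$.

A *shadow* of a product is a walk (4) with that product's initial depth and noise. Shadows of different products are independent. For every push function used here, $y\mapsto y-b(y)$ is increasing. Lemma 3.2 therefore gives two comparisons.

- **Premium products.** A product stays at least as deep as its shadow, provided that at each step the shadow uses either $b\equiv\beta$, or $b=b_d$ while the leader has depth at most $d$.
- **Budget products.** Up to and including time $\zeta$, a product is at most as deep as its shadow with $b\equiv-\beta/N$.

We distinguish three cases. In each, we take a union bound over $t\le T$.

**Case 1: $\sigma<q\le D$.** Give the premium shadows push $b_q$. At a fixed time, Lemma A.1(c) shows that some budget shadow has depth at most $q$, except with probability $e^{-qN/8}$. By Lemma A.1(a), the expected number of premium shadows with depth at most $q$ is at most $21qN\le s/2$. By (F4), their number exceeds $s$ with probability at most $e^{-s/6}$.

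Suppose neither exception occurs by time $T$. At every $t\le\min\{\zeta,T\}$, the leader has depth at most $q$. The premium comparison therefore holds, and at most $s$ products precede the leader. Hence $\zeta>T$.

**Case 2: $\sigma\ge q$.** Then $D\ge q$ as well. Put $\bar\sigma=\min\{\sigma,1\}$, so $\bar\sigma N\ge s/50$. If $\sigma\le1$, give the premium shadows push $b_\sigma$.

The initial order is uniform, so $\Pr[A(\pi_0)>s]\le2^{-s}$. The initial leader has depth at most $\bar\sigma$, except with probability $e^{-\bar\sigma N}$. At each $t\ge1$, Lemma A.1 and (F4) give the following, except with probability $2e^{-cs}$:

- at least $\bar\sigma N/400$ budget shadows have depth $0$;
- if $\sigma\le1$, at most $42\sigma N$ premium shadows have depth at most $\sigma$.

If no exception has occurred by time $t$, and $1\le t\le\zeta$, both comparisons apply. The products tied at depth $0$ then include at least $\bar\sigma N/400$ budget products and at most $42\bar\sigma N$ premium products. The latter bound is automatic when $\sigma>1$. The tie-break at time $t$ is fresh, so the conditional probability that its first $s+1$ products are all premium is at most $(1+1/16800)^{-s}$. Summing over $t$ proves the bound.

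**Case 3: $D<q$.** Then $\sigma\le D<q$. Let $W_t$ be the leader's depth, and put $\mu=s\beta/2$. For $t<\zeta$, Lemma 3.2 gives
$$W_{t+1}\le(W_t-\mu+\sigma\xi'_t)^+,$$
where $\xi'_t$ is the noise received by the leader at time $t$. The leader is chosen before this noise is drawn, so the $\xi'_t$ are independent standard normals.

We have $\mu D/\sigma^2=s/16$. By (F1), except with probability $e^{-qN}+Te^{-s/16}$, both $W_0\le q$ and
$$\sigma\sum_{k=u}^{t-1}\xi'_k\le\mu(t-u)/2+D\qquad\text{for all }0\le u<t\le T.$$
On this event, (F3) gives
$$W_t\le(q-\mu t/2)^++D\qquad\text{for }t\le\min\{\zeta,T\}.\tag{6}$$

Let $t_0=\lceil2q/\mu\rceil$. Give the premium shadows push $\beta$ before time $t_0$, and push $b_D$ afterward. By (6), the premium comparison holds through $\min\{\zeta,T\}$.

Since $t_0\beta\le4q/s+\beta\le q$, Lemma A.1(b) gives $\Pr[Y_t\le u]\le u+2q$ for $t\le t_0$. Applying Lemma A.1(a) from time $t_0$ with $\kappa=2q$, we obtain
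$$\Pr[Y_t\le2q]\le4q\quad(t<t_0),\qquad \Pr[Y_t\le D]\le23q\quad(t\ge t_0).$$
By (6), the shadow of any product preceding the leader lies within the corresponding depth, $2q$ or $D$. As $23qN\le s/2$, (F4) shows that more than $s$ shadows do so with probability at most $e^{-s/6}$ at each time. Outside these exceptions, $\zeta>T$. □

#### A.2.4 Proof of Proposition 5.4

Assume $\mathrm{OPT}>0$, and fix an optimal set $S^*$. Put $w_i=r_i\mathbb P(i\mid S^*)$ on $S^*$ and $w_i=0$ elsewhere. Relabel so that $w_1\ge\dots\ge w_n$. By regularity, $r(B)\ge\sum_{i\in B}w_i$ for every $B\subseteq S^*$.

Let $a_j=\log(en/j)$ and $\Lambda=\frac12\log T\ge a_1$. The sequence $ja_j$ is increasing, and $\sum_ja_j\le2n$. For $k\le j$, the first $k$ products of a uniform order all belong to $\{1,\dots,j\}$ with probability
$$\binom jk\Big/\binom nk\ge e^{-ka_j}.$$

Suppose the indices with $w_j>0$ and $ja_j\le\Lambda$ carry weight at least $\mathrm{OPT}/2$. They form a prefix of a uniform order with probability at least $e^{-\Lambda}$, and that prefix earns at least $\mathrm{OPT}/2$.

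Otherwise, some $j$ with $ja_j>\Lambda$ has $w_j\ge a_j\mathrm{OPT}/(4n)$. Take $k=\lfloor\Lambda/a_j\rfloor$, so $\Lambda/(2a_j)\le k<j$. With probability at least $e^{-\Lambda}$, the prefix of length $k$ earns at least $kw_j\ge\Lambda\,\mathrm{OPT}/(8n)$.

In both cases, each order succeeds with probability at least $T^{-1/2}$. All $T$ orders fail with probability at most $e^{-\sqrt T}$. □

### A.3 Proofs for Section 6

#### A.3.1 Proof of Proposition 6.1

The initial order is uniform, so $A(\pi_0)\le s$ with probability at least $1-2^{-s}$. Assume this event. The map
$$H(b,g)=(1-\alpha)b+\eta\psi'(b)g$$
is increasing in $g$. For $g\in[0,1]$ it is strictly increasing in $b$, because $|\psi''|\le1/4$.

Suppose $A(\pi_t)\le s$. Let $j$ be the leader, and let $i$ be a premium product with $b_i<b_j$. Lemma 3.2 gives $0<g_i^{\pi_t}\le g_j^{\pi_t}\le1$, so
$$H(b_i,g_i^{\pi_t})\le H(b_i,g_j^{\pi_t})<H(b_j,g_j^{\pi_t}).$$
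Thus $i$ remains strictly behind a budget product. By induction, $A(\pi_t)\le A(\pi_0)\le s$ for all $t$, and Lemma 3.2 gives the revenue bound. □
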